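\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\XX}{{\mathscr X}}
\newcommand{\XB}{\overline{\mathscr X}}
\DeclareMathOperator*{\avg}{avg}

\title{\bf Signed occupation measures and exit location of diffusions with continuous coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The moment-SOS approach to exit problems rests on a linear Kolmogorov equation for an occupation measure and an exit measure. Henrion, Junca and Velasco asked whether this equation has several nonnegative solutions whenever the generator has non-dense image. We answer in the negative. On any smooth bounded connected domain in dimension $n\geq 2$ we construct a continuous, arbitrarily small perturbation $L$ of the Laplacian that satisfies $\|D^2u\|_{L^{2n}}\leq K\|Lu\|_\infty$ for all bounded $C^2$ functions, with no boundary condition. The closure of its image has infinite codimension. If signed occupation measures are allowed, its Kolmogorov equation determines only the mass and the mean of the exit measure, although the nonnegative solution is unique. The coefficients have modulus of continuity $C/\log(1/r)$, and this is optimal up to the constant: for modulus $c/\log(1/r)$, with $c$ small in terms of dimension and ellipticity, the image is dense and the signed solution is unique.
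\end{abstract}

\section{Introduction}

This note concerns the linear equation behind the moment sum of squares (moment-SOS) approach to exit problems. For a diffusion with generator $-L$, started at a point $x$ of a bounded domain, the expected occupation measure $\mu$ and the exit measure $\nu$ satisfy the Kolmogorov equation $\nu+L'\mu=\delta_x$. We ask how much of $(\mu,\nu)$ is fixed by {\it the equation alone}, and how much by {\it nonnegativity}.

Linear programs on such measures were studied in \cite{ks98,hrs01}. For continuous nondegenerate coefficients, Henrion, Junca and Velasco \cite{hjv} deduce the absence of a relaxation gap from the uniqueness of $\nu$. Their argument inserts a classical solution of the Dirichlet problem into the equation, and makes no use of the sign of the measures. Convergence rates for polynomial data were obtained later in \cite{stl24,st24}.

Uniqueness of $\mu$ is raised in \cite[Remark 1]{hjv}. It holds if $L$ has dense image in the continuous functions, and otherwise there are many signed solutions. The authors leave open whether a non-dense image always produces several nonnegative solutions. They give no example of a non-dense image.

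For H\"older or Dini continuous coefficients, Schauder theory provides classical solutions, and signed solutions of $L'\mu=0$ are continuous. See \cite{s73}, and \cite{dek18} for coefficients of Dini mean oscillation. These results do not cover general coefficients with modulus $c/\log(1/r)$, however small $c$ is.

The closest negative results that we know are those of Jin, Maz'ya and Van Schaftingen \cite{jmv09} in divergence form, and of Escauriaza and Montaner \cite{em17} in nondivergence form. They use radial coefficients of Gilbarg--Serrin type \cite{gs56}, of size $1/\log(1/r)$ near one point, to produce solutions that are singular at that point. Our building block is of this kind, and we owe to \cite{jmv09} the idea of prescribing the solution and solving for the coefficient. Finitely many such singularities cannot make the image non-dense, see Remark \ref{rem:finite}.

We obtain the following results, on smooth bounded connected domains in dimension $n\geq2$:
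\begin{itemize}
\item there is an operator with continuous coefficients, arbitrarily close to the Laplacian, for which $Lu$ controls a bounded $C^2$ function $u$ up to an affine function, {\it without boundary data}; its image is not dense, and every boundary measure with mass one and mean $x$ solves the Kolmogorov equation with some signed $\mu\in L^1$;
\item the modulus $C/\log(1/r)$ of this example is optimal up to the constant, since for uniformly elliptic coefficients with modulus $c/\log(1/r)$ and $c$ small the image is dense and the signed solution is unique.
\end{itemize}
For continuous uniformly elliptic coefficients the nonnegative solution is always unique. This fact is classical in substance \cite{sv79,ks98,bkrs15}, and we include a short proof. With the example, it answers the question of \cite{hjv} in the negative.

Section \ref{sec:setting} fixes the setting. The example is built in Section \ref{sec:example}, and its optimality is proved in Section \ref{sec:modulus}. Nonnegative solutions are treated in Section \ref{sec:positive}. Section \ref{sec:dual} draws consequences for the dual problem and the moment equations, and Section \ref{sec:conclusion} concludes.

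\section{Exit problem and Kolmogorov equation}\label{sec:setting}

Let $n\geq2$, let $\XX\subset\R^n$ be a bounded connected open set with smooth boundary, and let $x\in\XX$. Let $\A$ and $\bb$ be bounded and uniformly continuous on $\R^n$, with $\A$ symmetric and $\lambda I\leq\A\leq\lambda^{-1}I$ for some $\lambda>0$. Define
\[
Lu:=-\A:D^2u-\bb\cdot\nabla u,
\]
where the colon is the Frobenius inner product, with norm $|\cdot|$.

The equation $d\mathbf X=\bb(\mathbf X)dt+\sqrt{2\A(\mathbf X)}\,d\mathbf W$, $\mathbf X(0)=x$, has a solution that is unique in law \cite{sv79}. Let $\mu_x$ be its expected occupation measure up to the exit time from $\XX$, and let $\nu_x$ be the law of its exit point. By Dynkin's formula, $(\mu_x,\nu_x)$ solves
\begin{equation}\label{kolmo}
\langle u,\nu\rangle+\langle Lu,\mu\rangle=u(x)\qquad\text{for all }u\in C^2(\XB).
\end{equation}
A {\it signed solution} of \eqref{kolmo} is a pair of finite signed measures, $\mu$ on $\XB$ and $\nu$ on $\partial\XX$, that satisfies it. Testing only with polynomials gives the same notion, since they are dense in $C^2(\XB)$.

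We measure the continuity of $\A$ by
\[
\omega(r):=\sup_{|y-z|\leq r}|\A(y)-\A(z)|,\qquad [\A]:=\limsup_{r\to0}\ \omega(r)\log(1/r).
\]
Throughout, $p:=2n$, $p'$ is the conjugate exponent, $\avg$ denotes a mean value, and $\|\mu\|$ is the total variation norm.

Besides the Calder\'on--Zygmund inequality and the maximum principles, we use two facts from \cite[Chapter 9]{gt}.
\begin{itemize}
\item[(E1)] On a ball $B_r$ with $r\leq1$, every $u\in W^{2,p}(B_r)$ satisfies
\[
\Big(\avg_{B_{r/2}}|D^2u|^p\Big)^{1/p}\leq C\big(r^{-2}\|u\|_\infty+\|\A:D^2u\|_\infty\big).
\]
The constant depends only on $n$, $\lambda$ and a modulus of continuity for $\A$ rescaled to the unit ball.
\item[(E2)] On a smooth bounded domain $D$, for $n\leq s<\infty$, the problem $Lu=f$ in $D$, $u=g$ on $\partial D$, has a unique solution in $W^{2,s}(D)$, and $\|u\|_{W^{2,s}}\leq C(\|f\|_{L^s}+\|g\|_{W^{2,s}})$. The constant depends only on $n$, $s$, $D$, $\lambda$, $\omega$ and $\|\bb\|_\infty$.
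\end{itemize}

\section{A generator with non-dense image}\label{sec:example}

In this section $\bb=0$.

\begin{theorem}\label{example}
There is a constant $C_n$, depending only on $n$, with the following property. For every $\XX$ as above and every $\eta\in(0,1/2)$ there is a uniformly continuous $\A$, equal to $I$ outside $\XX$ and smooth in $\XX$ off a discrete set, with
\[
|\A-I|\leq\eta,\qquad [\A]\leq C_n,
\]
and there is a constant $K$, such that the following hold.
\begin{itemize}
\item[(a)] Every bounded $u\in C^2(\XX)$ satisfies
\[
\|D^2u\|_{L^p(\XX)}+\inf_{\ell\ {\rm affine}}\ \sup_\XX|u-\ell|\leq K\sup_\XX|Lu|.
\]
\item[(b)] A finite signed measure $\nu$ on $\partial\XX$ belongs to a signed solution of \eqref{kolmo} if and only if $\int d\nu=1$ and $\int z\,d\nu(z)=x$. In that case one can take $\mu\in L^1(\XX)$ with $\|\mu\|\leq K\|\nu\|$.
\item[(c)] The functions $\mu_0\in L^1(\XX)$ with $\langle Lu,\mu_0\rangle=0$ for all $u\in C^2(\XB)$ form an infinite-dimensional space. Hence the closure of $L(C^2(\XB))$ has infinite codimension in $C(\XB)$.
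\end{itemize}
\end{theorem}

The proof relies on two lemmas. The first builds a small ball on which $Lu$ determines the traceless part of the mean Hessian of $u$. The second shows that a net of such balls, refined towards the boundary, controls the whole Hessian. In this section $C$ denotes constants that depend only on $n$.

\subsection{One cell}

Fix a smooth, positive, nonincreasing function $\Psi$ on $\R$ with $\Psi(s)=1$ for $s\leq1$ and $\Psi(s)=s^{-2}$ for $s\geq2$. Given a radius $\rho\leq1/e$, put $T:=\log(1/\rho)$ and
\[
\psi(t):=\Psi(t/T),\qquad \sigma:=2\psi-(n-1)\psi',\qquad \kappa:=-\frac{\psi''+(n+2)\psi'}{\sigma}.
\]
Write $z=r\theta$ with $|\theta|=1$, and $t=\log(1/r)$. The {\it cell} on the ball $B=B(0,\rho)$ is the coefficient
\[
\A_B(z):=I-\kappa(t)\,(I-\theta\theta^{\top}),\qquad \A_B(0):=I.
\]
It is smooth off the origin and equals $I$ outside $B$. Cells on other balls are defined by translation.

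\begin{lemma}\label{cell}
We have $|\A_B-I|\leq C/T$, and $|\A_B(y)-\A_B(z)|\leq C/\log(1/s)$ whenever $|y-z|\leq s\leq1/16$. For each traceless symmetric matrix $E$ there is $w_{B,E}\in L^1(B)$, with $\|w_{B,E}\|_{L^1}\leq CT|E|$, such that
\begin{equation}\label{identity}
\avg_B\,E:D^2u=-\int_B w_{B,E}\ \A_B:D^2u\qquad\text{for all }u\in C^2(\overline B).
\end{equation}
If $E\neq0$, then $w_{B,E}\notin L^{p'}(B)$.
\end{lemma}

{\bf Proof of Lemma \ref{cell}:}
For $t\geq T$ and $k\leq3$ we have $|\psi^{(k)}|\leq Ct^{-k}\psi$, and $2\psi\leq\sigma\leq C\psi$. Hence $|\kappa|+|\kappa'|\leq C/t$ for $t\geq T$, while $\kappa=0$ for $t\leq T$. This gives
\[
|\A_B(z)-I|\leq \frac{C}{\max\{T,\log(1/|z|)\}},\qquad |\nabla\A_B(z)|\leq \frac{C}{|z|}.
\]
Let $|y-z|\leq s\leq1/16$. If $|z|\leq\sqrt s$, the first bound at $y$ and at $z$ gives the stated modulus. Otherwise the segment $[y,z]$ stays at distance at least $\sqrt s/2$ from the origin, and the second bound gives $|\A_B(y)-\A_B(z)|\leq C\sqrt s$.

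The function $Y(\theta):=\theta^\top E\theta$ is a spherical harmonic of degree two, so $\Delta_\theta Y=-2nY$. Define
\[
h(r):=\avg_\theta\,u(r\theta)Y(\theta),\qquad H(t):=r^{-2}h(r).
\]
Since $u$ is $C^2$ and $Y$ is orthogonal to affine functions, $h=O(r^2)$ and $h'=O(r)$. Thus $H$ and $H'$ are bounded on $[T,\infty)$.

We have $\A_B:D^2u=\Delta u-\kappa(\Delta u-u_{rr})$, together with $h'/r=2H-H'$ and $h''=2H-3H'+H''$. Therefore
\[
f(t):=\avg_\theta\,Y(\theta)\,(\A_B:D^2u)(r\theta)=H''-(n+2)H'+\kappa\big(2H+(n-1)H'\big).
\]
Multiply by $\sigma$ and integrate by parts over $[T,\infty)$. The resulting integrand is $H$ times
\[
\big(\partial_t^2+(n+2)\partial_t\big)\sigma+\big(2-(n-1)\partial_t\big)(\kappa\sigma).
\]
This vanishes, because $\sigma=(2-(n-1)\partial_t)\psi$ and $\kappa\sigma=-(\partial_t^2+(n+2)\partial_t)\psi$. The boundary terms are
\[
\sigma H'-\sigma'H-(n+2)\sigma H+(n-1)\kappa\sigma H.
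\]
They tend to zero at infinity. At $t=T$ we have $\sigma=2$ and $\sigma'=\kappa=0$. Hence
\[
\int_T^\infty\sigma f\,dt=2\big((n+2)H(T)-H'(T)\big).
\]

On the other hand, $E\theta=Y\theta+\frac12\nabla_\theta Y$. The divergence theorem and an integration by parts on the sphere give
\[
\avg_B E:D^2u=\frac n\rho\avg_\theta\,E\theta\cdot\nabla u(\rho\theta)=\frac n\rho\Big(h'(\rho)+\frac n\rho h(\rho)\Big)=n\big((n+2)H(T)-H'(T)\big).
\]
This proves \eqref{identity} with
\[
w_{B,E}(z):=-\frac{n\,\sigma(t)\,Y(\theta)}{2\,|S^{n-1}|\,r^n}.
\]
Its $L^1$ norm is at most $C|E|\int_T^\infty\sigma\leq CT|E|$. Near the origin $\sigma(t)$ is comparable to $T^2/t^2$, so $w_{B,E}\notin L^{p'}$ if $E\neq0$.
$\Box$

\subsection{A net of cells}

Let $d(z):=\mathrm{dist}(z,\partial\XX)$, and let $0<\epsilon\leq1/100$ satisfy $\epsilon\,\mathrm{diam}\,\XX\leq1/e$. Choose a maximal family of disjoint balls
\[
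D_j=B(z_j,\epsilon d(z_j)),\qquad z_j\in\XX.
\]
It is locally finite in $\XX$. By maximality the tripled balls $3D_j$ cover $\XX$, and in particular the family is infinite.

In each $D_j$ choose two disjoint balls $B_j$ and $B_j^*$ of radius $\rho_j:=\epsilon d(z_j)/2$, and put $T_j:=\log(1/\rho_j)$. Let $\A$ equal the cell coefficient on each $B_j$ and each $B_j^*$, and $I$ elsewhere. The cells $B_j^*$ are needed only for (c).

The cells are disjoint, so at most two of them contribute to a difference $\A(y)-\A(z)$. Lemma \ref{cell} then gives
\begin{equation}\label{small}
[\A]\leq C_n,\qquad \|\A-I\|_\infty\leq \frac{C}{\log(1/(\epsilon\,\mathrm{diam}\,\XX))}.
\end{equation}
For $u\in C^2(\XX)$, let $Q_j(u)$ be the traceless part of $\avg_{B_j}D^2u$.

\begin{lemma}\label{net}
If $\epsilon$ is small enough, then every $u\in C^2(\XX)$ with $u$ and $Lu$ bounded satisfies
\begin{equation}\label{global}
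\int_\XX|D^2u|^p\leq C\int_\XX|Lu|^p+C\sum_j|B_j|\,|Q_j(u)|^p.
\end{equation}
\end{lemma}

{\bf Proof of Lemma \ref{net}:}
Put $q:=\sum_j|Q_j(u)|1_{B_j}$ and $\delta:=\epsilon+\|\A-I\|_\infty$. Fix $y\in\XX$, and let $R:=d(y)/4$, $U:=B(y,R)$ and $V:=B(y,2R)$. We claim that
\begin{equation}\label{local}
\int_U|D^2u|^p\leq C\int_V\big(|Lu|^p+q^p\big)+C\delta^p\int_V|D^2u|^p.
\end{equation}

Write $u=v+h$ on $V$, where $v$ is the Newtonian potential of $1_V\Delta u$ and $h$ is harmonic. Since $\Delta u=-Lu+(I-\A):D^2u$, the Calder\'on--Zygmund inequality gives
\begin{equation}\label{cz}
\int_V|D^2v|^p\leq C\int_V|Lu|^p+C\delta^p\int_V|D^2u|^p.
\end{equation}

Suppose that $3D_j$ meets $U$. Then $d(z_j)\leq6R$, so $3D_j$ has diameter at most $36\epsilon R$ and lies in $B(y,3R/2)$. The interior gradient estimate for the harmonic function $D^2h$ shows that, on $3D_j$,
\[
|D^2h|\leq\Big|\avg_{B_j}D^2h\Big|+C\epsilon\Big(\avg_V|D^2h|^p\Big)^{1/p}.
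\]
As $D^2h$ is traceless, the first term is at most $|Q_j(u)|+\avg_{B_j}|D^2v|$.

Raise this to the power $p$, integrate over $3D_j$, and sum over these $j$. The balls $3D_j$ cover $U$, the $B_j$ are disjoint subsets of $V$, and $|3D_j|=6^n|B_j|$. Hence
\[
\int_U|D^2h|^p\leq C\int_V\big(q^p+|D^2v|^p\big)+C\epsilon^p\int_V|D^2h|^p.
\]
Together with \eqref{cz} and $h=u-v$, this proves \eqref{local}.

For $s>0$ let $m_s:=\min\{1,d/s\}^{2p}$. Multiply \eqref{local} by $d(y)^{-n}m_s(y)$ and integrate over $y\in\XX$. If $z\in V$, then $d(z)/d(y)\in[1/2,3/2]$. For fixed $z$, we have $z\in U$ whenever $|y-z|<d(z)/5$, and $z\in V$ only if $|y-z|<d(z)$. By Fubini's theorem, with $C$ independent of $s$,
\[
\int_\XX m_s|D^2u|^p\leq C\int_\XX m_s\big(|Lu|^p+q^p\big)+C\delta^p\int_\XX m_s|D^2u|^p.
\]
The left side is finite. Indeed, (E1) and the boundedness of $u$ and $Lu$ give $\avg_U|D^2u|^p=O(d(y)^{-2p})$. By \eqref{small} we can choose $\epsilon$ so that $C\delta^p\leq1/2$. Absorb the last term and let $s\to0$.
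$\Box$

{\bf Proof of Theorem \ref{example}:}
Fix $\epsilon$ so small that Lemma \ref{net} applies and $|\A-I|\leq\eta$. Since $\partial\XX$ is smooth, $|\log d|^p$ is integrable on $\XX$. Consequently
\begin{equation}\label{sum}
\sum_j|B_j|\,T_j^p<\infty.
\end{equation}

(a) We may assume that $Lu$ is bounded. By \eqref{identity}, $|Q_j(u)|\leq CT_j\sup|Lu|$. The bound on $\|D^2u\|_{L^p}$ follows from \eqref{global} and \eqref{sum}. As $\XX$ is smooth and connected, the Poincar\'e and Sobolev inequalities give
\begin{equation}\label{poincare}
\inf_{\ell\ {\rm affine}}\ \sup_\XX|u-\ell|\leq C_\XX\|D^2u\|_{L^p},
\end{equation}
which completes (a).

For (b) and (c), let $\Lambda$ be any linear functional on $C^2(\XB)$ with $|\Lambda(u)|\leq M\|D^2u\|_{L^p}$. By \eqref{global} and the Hahn--Banach theorem, there are $F\in L^{p'}(\XX)$ and traceless symmetric matrices $E_j$ such that
\[
\Lambda(u)=\int_\XX F\,Lu+\sum_j|B_j|\,E_j:Q_j(u),\qquad \|F\|_{L^{p'}}^{p'}+\sum_j|B_j||E_j|^{p'}\leq CM^{p'}.
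\]
Extend each $w_{B,E}$ by zero outside $B$. Then \eqref{identity} yields
\begin{equation}\label{rep}
\Lambda(u)=\langle Lu,\mu_\Lambda\rangle,\qquad \mu_\Lambda:=F+\sum_j|B_j|\,w_{B_j,E_j}.
\end{equation}
The series converges in $L^1$ by H\"older's inequality and \eqref{sum}, and $\|\mu_\Lambda\|$ is at most a fixed multiple of $M$.

(b) The two conditions are necessary, because $L$ annihilates affine functions. If they hold, then $\Lambda(u):=u(x)-\langle u,\nu\rangle$ vanishes on affine functions and $\|\nu\|\geq1$. By \eqref{poincare} we can take $M=2C_\XX\|\nu\|$, and $(\mu_\Lambda,\nu)$ solves \eqref{kolmo}.

(c) Fix a traceless symmetric $E\neq0$, and let $\Lambda_k(u):=\avg_{B_k^*}E:D^2u$. This functional is represented both by \eqref{identity} and by \eqref{rep}. Hence
\[
\mu_k:=w_{B_k^*,E}-\mu_{\Lambda_k}
\]
annihilates $L(C^2(\XB))$. The series in \eqref{rep} vanishes on every $B_j^*$. So $\mu_k$ belongs to $L^{p'}(B_j^*)$ if and only if $j\neq k$, and the $\mu_k$ are linearly independent.
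$\Box$

\begin{remark}\label{rem:finite}
Extended by zero, the functions in (c) are compactly supported $L^1$ solutions of $L'\mu_0=0$ on $\R^n$. On any domain containing $\XB$, the image of $L$ is therefore not dense even for locally uniform convergence. Such solutions cannot exist if $\A$ is smooth off a finite set: by unique continuation $\mu_0$ would be carried by that set, and ellipticity excludes point masses.
\end{remark}

\section{The critical modulus of continuity}\label{sec:modulus}

We now allow a drift again, and show that the regularity in Theorem \ref{example} can be improved at most by a constant factor.

\begin{theorem}\label{dense}
There is $c_0=c_0(n,\lambda)>0$ such that, if $[\A]<c_0$, the pairs $(Lu,u|_{\partial\XX})$ with $u$ a polynomial are dense in $C(\XB)\times C(\partial\XX)$. In particular, $(\mu_x,\nu_x)$ is then the only signed solution of \eqref{kolmo}.
\end{theorem}

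The solution of the Dirichlet problem need not be $C^2$ under this hypothesis. The next lemma shows that its mollifications still have a small residual. We use Caffarelli's iteration by quadratic polynomials \cite{c89}, but we let the polynomials diverge slowly. Growth factors of this type also appear in the asymptotics of \cite{mm08}.

\begin{lemma}\label{mollify}
There is $c_0=c_0(n,\lambda)>0$ with the following property. Suppose that $[\A]<c_0$, that $u\in W^{2,p}(D)$ for an open set $D\supset\XB$, and that $F:=\A:D^2u$ is H\"older continuous with exponent $1/2$. Then there are smooth functions $u_j$ with $u_j\to u$ in $C^1(\XB)$ and $\A:D^2u_j\to F$ uniformly on $\XB$.
\end{lemma}

{\bf Proof of Lemma \ref{mollify}:}
We take $c_0\leq1$. On all small enough balls, the rescaled coefficient then has a universal modulus of continuity, so the constant in (E1) depends only on $n$ and $\lambda$. In this proof $C$ and $C_1$ depend only on $n$ and $\lambda$.

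Let $\vartheta\leq1/4$ be chosen below, and put $r_j:=\vartheta^j$. For $j\geq j_0$, with $j_0\geq2$ large, we have $\omega_j:=\omega(r_j)\leq c_0/j$ and $B(z,r_j)\subset D$ for all $z\in\XB$.

Fix $z\in\XB$ and put $\A_0:=\A(z)$. We construct quadratic polynomials $P_j$ with $\A_0:D^2P_j=F(z)$, starting from $P_{j_0}(y):=F(z)|y-z|^2/(2\,\mathrm{tr}\A_0)$. Set
\[
e_j:=r_j^{-2}\sup_{B(z,r_j)}|u-P_j|,\qquad M_j:=|D^2P_j|.
\]
On $B(z,r_j)$, the function $w:=u-P_j$ satisfies
\[
|\A:D^2w|\leq G_j:=N_0r_j^{1/2}+\omega_jM_j,
\]
where $N_0$ is the H\"older constant of $F$.

Let $h$ solve $\A_0:D^2h=0$ in $B(z,r_j/2)$, with $h=w$ on the boundary. We have $\A_0:D^2(w-h)=\A:D^2w+(\A_0-\A):D^2w$. The Aleksandrov maximum principle and (E1) give
\[
|w-h|\leq Cr_j^2\,(G_j+\omega_je_j).
\]
Let $S$ be the second order Taylor polynomial of $h$ at $z$. Since $|h|\leq r_j^2e_j$, we have
\[
\A_0:D^2S=0,\qquad |D^2S|\leq Ce_j,\qquad |h-S|\leq C\vartheta^3r_j^2e_j\ \text{ on }B(z,r_{j+1}).
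\]
With $P_{j+1}:=P_j+S$ we obtain $e_{j+1}\leq C\vartheta e_j+C\vartheta^{-2}(G_j+\omega_je_j)$. Fix $\vartheta$ with $C\vartheta\leq1/4$, and then take $j_0$ so large that $C\vartheta^{-2}\omega_{j_0}\leq1/4$. This gives
\[
e_{j+1}\leq\tfrac12e_j+C_1\Big(\frac{c_0}{j}M_j+N_0r_j^{1/2}\Big),\qquad M_{j+1}\leq M_j+C_1e_j.
\]

Set $c_0:=\min\{1,1/(32C_1^2)\}$. We claim that, for some $N$ independent of $z$ and $j$,
\[
e_j\leq Nj^{-1/2},\qquad M_j\leq4C_1Nj^{1/2}.
\]
Choose $N$ so that this holds at $j_0$, and so that $C_1N_0r_j^{1/2}\leq\frac18Nj^{-1/2}$ for all $j$. If the claim holds at $j\geq2$, then
\[
e_{j+1}\leq\big(\tfrac12+\tfrac18+\tfrac18\big)Nj^{-1/2}\leq N(j+1)^{-1/2}
\]
and
\[
M_{j+1}\leq C_1N\big(4j^{1/2}+j^{-1/2}\big)\leq4C_1N(j+1)^{1/2}.
\]
The claim follows by induction.

Let $u_j$ be the convolution of $u$ with a standard mollifier supported in $B(0,r_j)$. Then $|D^2u_j(z)-D^2P_j|\leq Ce_j$. Hence $|\A(z):D^2u_j(z)-F(z)|\leq CNj^{-1/2}$, uniformly in $z\in\XB$. Finally $u_j\to u$ in $C^1(\XB)$, because $p>n$.
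$\Box$

{\bf Proof of Theorem \ref{dense}:}
It suffices to approximate $(f,g|_{\partial\XX})$ for $f$ and $g$ smooth on $\R^n$. For small $\delta>0$, let $\XX_\delta$ be the $\delta$-neighbourhood of $\XX$, and let $\bb_\delta$ be smooth with $|\bb_\delta-\bb|\leq\delta$. Use (E2) to solve
\[
-\A:D^2u-\bb_\delta\cdot\nabla u=f\ \text{ in }\XX_\delta,\qquad u=g\ \text{ on }\partial\XX_\delta.
\]
The domains $\XX_\delta$ are images of $\XX$ under diffeomorphisms that tend to the identity in $C^2$. So the $W^{2,p}$ norm of $u$, and hence its $C^{1,1/2}$ norm, is bounded independently of $\delta$. It follows that $u-g=O(\delta)$ on $\partial\XX$ and $(\bb_\delta-\bb)\cdot\nabla u=O(\delta)$.

For fixed $\delta$, the function $\A:D^2u=-f-\bb_\delta\cdot\nabla u$ is H\"older continuous with exponent $1/2$. By Lemma \ref{mollify},
\[
Lu_j\to f+(\bb_\delta-\bb)\cdot\nabla u\ \text{ uniformly on }\XB,\qquad u_j\to u\ \text{ uniformly on }\partial\XX.
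\]
Approximate $u_j$ by polynomials in $C^2(\XB)$ and let $\delta\to0$. This proves density. The difference of two signed solutions annihilates all pairs $(Lu,u|_{\partial\XX})$, so it is zero.
$\Box$

\section{Nonnegative solutions}\label{sec:positive}

Here no condition on $[\A]$ is imposed. The proof is the usual $L^p$ perturbation argument, in the manner of \cite{sv79,bkrs15}.

\begin{theorem}\label{positive}
Under the assumptions of Section \ref{sec:setting}, $(\mu_x,\nu_x)$ is the only solution of \eqref{kolmo} with $\mu\geq0$ and $\nu\geq0$. It is also the only signed solution for which $\mu$ has a density in $L^q(\XX)$ for some $q>1$.
\end{theorem}

{\bf Proof:}
Let $(\mu,\nu)$ be a nonnegative solution. Taking $u=1$ shows that $\nu$ has mass one. Let $D$ be a ball containing $\XB$, let $\varphi_\epsilon$ be an even nonnegative mollifier supported in $B(0,\epsilon)$, and put $m:=\mu*\varphi_\epsilon$. For small $\epsilon$, $m$ is supported in $D$.

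For $u\in W^{2,p}(D)$, test \eqref{kolmo} with $u*\varphi_\epsilon$. Let $\bar\omega$ be a common modulus of continuity for $\A$ and $\bb$. Since $\mu\geq0$,
\[
\Big|\int m\,Lu\Big|\leq2\|u\|_\infty+\bar\omega(\epsilon)\int m\,\big(|D^2u|+|\nabla u|\big).
\]
By (E2) we can choose $u$ with $Lu=m^{p'-1}$ and $\|u\|_{W^{2,p}}\leq C\|m\|_{L^{p'}}^{p'-1}$. This gives
\[
\|m\|_{L^{p'}}\leq C+C\bar\omega(\epsilon)\|m\|_{L^{p'}}.
\]
Letting $\epsilon\to0$, we find that $\mu\in L^{p'}(\XX)$. In particular this applies to $\mu_x$.

Now let $(\mu,\nu)$ be any signed solution with $\mu\in L^q$, $q>1$. By density, \eqref{kolmo} extends to $u\in W^{2,s}(\XX)$ for all large $s$. For smooth $f$ and $g$, insert the solution $u$ given by (E2). We get $\langle g,\nu\rangle+\langle f,\mu\rangle=u(x)$, and these relations determine $(\mu,\nu)$.
$\Box$

For the operator of Theorem \ref{example}, the image is not dense, and yet $\mu_x+\mu_0$ fails to be nonnegative for every nonzero annihilator $\mu_0$. This answers the question in \cite[Remark 1]{hjv}. Theorem \ref{positive} also shows that the space $L^1$ in Theorem \ref{example}(b,c) cannot be replaced by any $L^q$ with $q>1$.

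\section{Duality and moment equations}\label{sec:dual}

Let $g\in C(\partial\XX)$, and let $v^*\in W^{2,p}_{\rm loc}(\XX)\cap C(\XB)$ solve $Lv^*=0$ with $v^*=g$ on $\partial\XX$ \cite[Corollary 9.18]{gt}. Then $v^*(x)=\langle g,\nu_x\rangle$. The dual problem of \cite{hjv} maximizes $v(x)$ over $C^2$ functions with $Lv\leq0$ in $\XX$ and $v\leq g$ on $\partial\XX$. The convergence proof given there starts from polynomials with uniformly small residual. For our example these do not exist unless $g$ is affine.

\begin{corollary}\label{residual}
Let $L$ be as in Theorem \ref{example}, and let $\gamma$ be the uniform distance on $\partial\XX$ from $g$ to the affine functions. Every $v\in C^2(\XX)\cap C(\XB)$ satisfies
\[
K\sup_\XX|Lv|+\max_{\partial\XX}|v-g|\geq\gamma.
\]
If $\gamma>0$, no such $v$ that is feasible for the dual problem has $v(x)=v^*(x)$.
\end{corollary}

{\bf Proof:}
The inequality follows from Theorem \ref{example}(a). If $v$ is feasible and $v(x)=v^*(x)$, then $v-v^*$ is a nonpositive subsolution that vanishes at an interior point. By the strong maximum principle $v=v^*$. Thus $Lv=0$ and $v=g$ on $\partial\XX$, which forces $\gamma=0$.
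$\Box$

On the primal side, one may try to replace the positivity constraints of the relaxations by a norm bound. Let $I_r(M)$ be the interval of values $\langle g,\nu\rangle$ over signed pairs with $\|\mu\|+\|\nu\|\leq M$ that satisfy \eqref{kolmo} for all polynomials of degree at most $r$.

\begin{corollary}\label{moments}
If $[\A]<c_0$ and $M\geq1+\|\mu_x\|$, then both endpoints of $I_r(M)$ tend to $v^*(x)$ as $r\to\infty$. If instead $L$ is the operator of Theorem \ref{example} on the unit ball, with $x=0$ and $g(z)=z_1^2$, then $[0,1]\subset I_r(M)$ for all $r$ and all $M\geq K+1$.
\end{corollary}

{\bf Proof:}
Every weak-star limit of admissible pairs, as $r\to\infty$, is a signed solution. The first claim therefore follows from compactness and Theorem \ref{dense}. For the second, apply Theorem \ref{example}(b) to $\frac12(\delta_{e_1}+\delta_{-e_1})$ and to $\frac12(\delta_{e_2}+\delta_{-e_2})$, where $e_1,e_2$ are coordinate vectors, and take convex combinations.
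$\Box$

\section{Conclusion}\label{sec:conclusion}

For continuous uniformly elliptic coefficients, the absence of a relaxation gap depends on positivity in an essential way. The linear equation alone identifies the occupation and exit measures when the modulus of continuity of $\A$ is a small multiple of $1/\log(1/r)$. For a larger multiple it may identify only the mass and the mean of the exit measure, even arbitrarily close to the Laplacian.

The example is not semialgebraic. Continuous semialgebraic coefficients are H\"older continuous on compact sets, so Theorem \ref{dense} applies to them and supplies polynomials with small residual. At the other extreme, for merely measurable coefficients in dimension $n\geq3$, even the law of the diffusion can fail to be unique \cite{n97}.

We have not determined the critical value of $[\A]$. For coefficients close to the identity it lies between $c_0(n,1/2)$ and $C_n$, and it would be interesting to know whether radial cells attain it.

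\end{document}
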